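# Coresets for Polytope Distance by a Single Exchange

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gärtner and Jaggi determined the worst-case size of ε-coresets for polytope distance to be $\lceil(1+o(1))E^*/\epsilon\rceil$, where $E^*$ is the asymptotic excentricity of the polytope. We give a short proof from first principles. The upper bound comes from taking a best subset of $k$ points, exchanging one of them, and expanding a square. The lower bound comes from one scalar product.

The argument makes the error term explicit: $\lceil E^*/\epsilon+\sqrt{E^*/\epsilon}\,\rceil$ points always suffice. In terms of the excentricity $E$, it improves the bound $\lceil E/\epsilon\rceil$ to $\lceil E/(2\epsilon)\rceil$, which equals the known lower bound. It also applies to pairs of polytopes.

**Keywords:** Coresets, Polytope Distance, Local Search, Sparsity, Support Vector Machines

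## 1. INTRODUCTION

**Coresets.** Suppose we want the point of a polytope $conv(P)$ that is nearest to the origin. A coreset is a subset of $P$ whose own nearest point is almost optimal for $P$ and comes with a separating hyperplane that certifies this. Gärtner and Jaggi [4, Theorems 3 and 10] showed that the size of such a subset is governed by the shape of the polytope, whatever the dimension and the number of points. Their upper bounds are $\lceil E/\epsilon\rceil$ and $\lceil(1+o(1))E^*/\epsilon\rceil$, and their lower bounds are $\lceil E/(2\epsilon)\rceil$ and $\lceil E^*/\epsilon\rceil+1$.

**Our Contributions and Related Work.** The upper bounds in [4] rest on Clarkson's theorem on away steps [3, Theorem 5.1], which has a precursor in the optimal coresets for balls of Bădoiu and Clarkson [1]. That argument inserts a point, solves the enlarged problem, and deletes the point of least weight. It needs one estimate for the gain and another for the loss. The passage to polytope distance then uses Lagrange duality, a Hessian bound for Clarkson's nonlinearity measure, and a limiting version of that bound near the optimum.

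Our proof (Lemma 4 and Theorem 5) hands the entire weight of an old point to the new one. The subset never grows, so there is no enlarged problem, no step length to choose, and no loss to set against a gain. One inequality gives both upper bounds, and the only tool is the optimality condition for a nearest point.

The move itself is well known. Shifting weight between two points goes back to Mitchell, Dem'yanov and Malozemov [7], and shifting all of it is the *swap step* of Lacoste-Julien and Jaggi [6]. Beck and Hallak [2] use swaps to state optimality conditions for sparse minimization, and Shalev-Shwartz, Srebro and Zhang [8] use replacement steps in sparse approximation. What we add is that optimality under swaps bounds the primal-dual gap with the best possible constant. We do not know of an earlier source for this.

The lower bound examples are those of [4]. We shorten their analysis by evaluating the gap at an unused vertex, as Jaggi [5, Section 4.2] does for the unit simplex.

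Our coresets are found by an exchange algorithm. Since [4, Theorem 10] is phrased for the away steps algorithm, Appendix A verifies the bounds for that algorithm too. Nothing else depends on the appendix.

**Applications to Machine Learning.** As in [4], the bounds carry over to the number of support vectors of a large-margin classifier (Section 5).

## 2. CONCEPTS AND DEFINITIONS

### 2.1 Polytope Distance

Let $P\subset\mathbb R^d$ be finite. For nonempty $S\subseteq P$, let $x_S$ be the point of $conv(S)$ nearest to the origin. Differentiating the squared norm along the segment from $x_S$ to $y$ gives

$$\langle x_S,\,y-x_S\rangle\ge0\qquad\text{for all }y\in conv(S).\tag{1}$$

Put $c:=x_P$ and $\rho:=\|c\|$. When speaking of approximations and excentricities we assume $\rho>0$ and $|P|\ge2$. We write $p|_x:=\langle p,x\rangle/\|x\|$, and define the *gap* of $x\in conv(P)$ as

$$g(x):=\max_{p\in P}\,\langle x,\,x-p\rangle .$$

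*Definition 1.* A point $x\in conv(P)$ is an *ε-approximation* if $p|_x\ge(1-\epsilon)\|x\|$ for all $p\in P$, that is, if $g(x)\le\epsilon\|x\|^2$. A subset $S$ is an *ε-coreset* if $x_S$ is an ε-approximation. The *sparsity* of a convex combination counts its nonzero weights.

*Definition 2.* Let $D$ be the diameter of $P$ and $R:=\max_{p\in P}\|p-c\|$. The *excentricity* is $E:=D^2/\rho^2$, and the *asymptotic excentricity* is $E^*:=R^2/\rho^2$.

A point of small gap is close to $c$, because (1) for $S=P$ gives

$$\|x-c\|^2\le\langle x,\,x-c\rangle\le g(x).\tag{2}$$

### 2.2 Distance Between Two Polytopes

Let $P_1,P_2$ be finite nonempty sets with disjoint convex hulls, not both single points. Now $c$, $\rho$, gaps and approximations refer to the difference set $P_1-P_2$. Subsets $S_j\subseteq P_j$ form an ε-coreset of size $|S_1|+|S_2|$ if $S_1-S_2$ is an ε-coreset of $P_1-P_2$. Sparsity counts the points used in both classes.

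Fix a closest pair $c_j\in conv(P_j)$, so that $c=c_1-c_2$. Let $D_j$ be the diameter of $P_j$ and $R_j:=\max_{p\in P_j}\|p-c_j\|$, and put

$$E_{P_1,P_2}:=\frac{(D_1+D_2)^2}{\rho^2},\qquad E^*_{P_1,P_2}:=\frac{(R_1+R_2)^2}{\rho^2}.$$

## 3. LOWER BOUNDS ON SPARSITY AND CORESET SIZE

### 3.1 One Polytope

For $d\ge2$ and $t>0$, let $b:=(\frac1d,\dots,\frac1d)\in\mathbb R^d$, and let $\Delta_t$ consist of the $d$ points $p_i:=b+\sqrt t\,(e_i-b)$. Each $e_i-b$ is orthogonal to $b$, so the barycenter $b$ is the nearest point, and

$$\rho^2=1/d,\qquad D^2=2t,\qquad R^2=t(d-1)/d .$$

**Lemma 1.** *If a convex combination $x=\sum_j\alpha_jp_j$ has $\alpha_i=0$, then $\|x\|>\|b\|$ and $\langle p_i,x\rangle=(1-t)/d$.*

*Proof.* We have $x=b+\sqrt t\,(\alpha-b)\ne b$, and $\langle p_i,x\rangle=\frac1d+t(\alpha_i-\frac1d)$. □

**Theorem 2.** *For every $0<\epsilon<1$ and $d\ge2$ there is a set of $d$ points in $\mathbb R^d$ for which every ε-approximation and every ε-coreset uses all*

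$$d=\frac{E}{2\epsilon}=\frac{E^*}{\epsilon}+1$$

*points. So does every $x\in conv(P)$ with $p|_x\ge(1-\epsilon)\rho$ for all $p\in P$.*

*Proof.* Take $P=\Delta_\epsilon$, which has $E=2\epsilon d$ and $E^*=\epsilon(d-1)$. If $x$ omits $p_i$, Lemma 1 gives $p_i|_x=(1-\epsilon)\rho^2/\|x\|<(1-\epsilon)\rho<(1-\epsilon)\|x\|$. □

### 3.2 Two Polytopes

**Theorem 3.** *For every $0<\epsilon<1$ and $d\ge2$ there are pairs $P_1,P_2$ of each of the following kinds for which every ε-approximation and every ε-coreset uses all the points:*

*i) $|P_1|=d$, $|P_2|=1$, and $d+1=\frac{E_{P_1,P_2}}{2\epsilon}+1=\frac{E^*_{P_1,P_2}}{\epsilon}+2$;*

*ii) $|P_1|=|P_2|=d$, and $2d=\frac{E_{P_1,P_2}}{4\epsilon}=\frac{E^*_{P_1,P_2}}{2\epsilon}+2$.*

*Proof.* For i), take $P_1=\Delta_\epsilon$ and $P_2=\{0\}$.

For ii), place one copy of $\Delta_{2\epsilon}$ in each factor of $\mathbb R^d\times\mathbb R^d$. Then $\rho^2=2/d$, $E_{P_1,P_2}=8\epsilon d$ and $E^*_{P_1,P_2}=4\epsilon(d-1)$. Suppose $x=x_1-x_2$ omits a point, say $p_i\in P_1$. By Lemma 1, $\|x\|>\rho$ and

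$$\langle p_i-c_2,\,x\rangle=\frac{1-2\epsilon}{d}+\frac1d=(1-\epsilon)\rho^2 .$$

As $p_i-c_2\in conv(P_1-P_2)$, some $p\in P_1-P_2$ has $p|_x<(1-\epsilon)\rho$. □

## 4. UPPER BOUNDS: CORESETS BY EXCHANGE

### 4.1 One Polytope

Call $S\subseteq P$ *$k$-stable* if $|S|=\min\{k,|P|\}$ and no exchange of a point of $S$ for a point of $P\setminus S$ decreases $\|x_S\|$. A subset of this size that minimizes $\|x_S\|$ is an example, and so is the output of local search.

**Algorithm 1 (Exchange algorithm).** *Begin with any $\min\{k,|P|\}$ points. As long as some exchange decreases $\|x_S\|$, perform it.*

No subset occurs twice, so the algorithm terminates. The next lemma holds for any finite nonempty $P$.

**Lemma 4.** *Let $S$ be $k$-stable and $x:=x_S$. If $P$ lies in a ball with center $z$ and radius $r$, then*

$$k\,g(x)\le\tfrac12D^2\qquad\text{and}\qquad k\,g(x)\le r^2+r\,\|x-z\| .$$

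*Proof.* Let $p\in P$ attain the gap $g:=g(x)$. We may assume $g>0$. Then $p\notin S$ by (1), so $|S|=k$. Write $x=\sum_{q\in S}\alpha_q\,q$ as a convex combination. All weights are positive: otherwise we could exchange an unused point for $p$ and shorten $x$ by moving slightly towards $p$.

Exchange any $q\in S$ for $p$, keeping the weights. By stability the resulting point is no shorter than $x$, and by (1) we have $\langle x,p-q\rangle\le-g$. Hence

$$0\le\|x+\alpha_q(p-q)\|^2-\|x\|^2\le-2\alpha_q\,g+\alpha_q^2\,\|p-q\|^2 .$$

Divide by $\alpha_q$ and sum over the $k$ points of $S$:

$$2kg\le\sum_{q\in S}\alpha_q\|p-q\|^2 .$$

The right side is at most $D^2$. Expanded around $z$, it equals

$$\|p-z\|^2+\sum_{q\in S}\alpha_q\|q-z\|^2-2\langle p-z,\,x-z\rangle\le2r^2+2r\|x-z\| .\qquad\square$$

**Theorem 5.** *Let $\epsilon>0$, and let $k$ be either of the numbers*

$$\left\lceil\frac{E}{2\epsilon}\right\rceil,\qquad\left\lceil\frac{E^*}{\epsilon}+\sqrt{\frac{E^*}{\epsilon}}\,\right\rceil .$$

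*Then every $k$-stable set is an ε-coreset. In particular, Algorithm 1 finds an ε-coreset of size at most $\lceil(1+o(1))E^*/\epsilon\rceil$, where the $o(1)$ term is $\sqrt{\epsilon/E^*}$.*

*Proof.* If a $k$-stable set $S$ is not an ε-coreset, then $g:=g(x_S)>\epsilon\rho^2$. Lemma 4 with $z=c$ and $r=R$, together with (2), gives

$$k\le\frac{D^2}{2g}<\frac{E}{2\epsilon}\qquad\text{and}\qquad k\le\frac{R^2}{g}+\frac{R}{\sqrt g}<\frac{E^*}{\epsilon}+\sqrt{\frac{E^*}{\epsilon}} .$$

This contradicts the choice of $k$. □

Theorems 2 and 5 prove the matching bounds of Gärtner and Jaggi.

### 4.2 Two Polytopes

For pairs, [4, Theorem 11] states the bounds $\lceil E_{P_1,P_2}/\epsilon\rceil$ and $\lceil(1+o(1))E^*_{P_1,P_2}/\epsilon\rceil$, with a proof sketch for a modified away steps algorithm. We obtain such coresets by applying Lemma 4 to each class. To state the error term, let $\delta$ be the maximum of $\|y_1-c_1\|$ and $\|y_2-c_2\|$ over all $y_j\in conv(P_j)$ with $\|y_1-y_2-c\|^2\le2\epsilon\rho^2$.

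**Theorem 6.** *For every $\epsilon>0$, exchanges within the classes find ε-coresets of sizes at most*

$$\left\lceil\frac{E_{P_1,P_2}}{2\epsilon}\right\rceil+1\qquad\text{and}\qquad\left\lceil\Big(1+\frac{2\delta}{R_1+R_2}\Big)\frac{E^*_{P_1,P_2}}{\epsilon}\right\rceil+1 .$$

*Proof.* For numbers $a_1,a_2\ge0$ chosen below, not both zero, let $k_j:=\max\{1,\lceil a_j\rceil\}$. Then $k_1+k_2\le\lceil a_1+a_2\rceil+1$. Take subsets $S_j\subseteq P_j$ of size $\min\{k_j,|P_j|\}$, and perform exchanges within a class as long as one decreases the distance between their hulls. Let $x=x_1-x_2$, with $x_j\in conv(S_j)$, be the final shortest vector.

The set $S_1-x_2$ is $k_1$-stable in $P_1-x_2$, and $x_1-S_2$ is $k_2$-stable in $x_1-P_2$. Both have nearest point $x$, and the two gaps $g_1,g_2$ add up to $g(x)$. Lemma 4 gives

$$k_jg_j\le\tfrac12D_j^2\qquad\text{and}\qquad k_jg_j\le R_j\,(R_j+\|x_j-c_j\|).\tag{3}$$

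For the first bound, take $a_j:=D_j(D_1+D_2)/(2\epsilon\rho^2)$. Then $g_j\le\epsilon\rho^2D_j/(D_1+D_2)$, so $g(x)\le\epsilon\rho^2$.

For the second, take $a_j:=(R_j+\delta)(R_1+R_2)/(\epsilon\rho^2)$. Since $\|x_j-c_j\|\le R_j$, inequality (3) gives $g(x)\le2\epsilon\rho^2$. By (2), $\|x_j-c_j\|\le\delta$. Now (3) gives $g_j\le\epsilon\rho^2R_j/(R_1+R_2)$, so $g(x)\le\epsilon\rho^2$. □

The first bound is attained in Theorem 3 i). It is at most $\lceil E_{P_1,P_2}/\epsilon\rceil$ whenever the latter is at least 2, the least possible size of a coreset for a pair.

If the closest pair is unique, then $\delta\to0$ as $\epsilon\to0$ by compactness, and the second bound is $\lceil(1+o(1))E^*_{P_1,P_2}/\epsilon\rceil$. As in [4], and in contrast to Theorem 5, this $o(1)$ may depend on the whole instance. If the closest pair is not unique, Theorem 6 still holds but $\delta$ need not tend to zero. The asymptotic bound for a fixed pair is then true simply because all of $P_1\cup P_2$ is a coreset.

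## 5. APPLICATIONS TO MACHINE LEARNING

A hard-margin support vector machine solves a distance problem for one or two polytopes [4, Section 5]. The support vectors are the points of nonzero weight in $x$, and $x$ achieves a fraction $\mu$ of the best margin when $p|_x\ge\mu\rho$ for all $p$ in $P$, or in $P_1-P_2$.

**Corollary 7.** *For $0<\mu<1$, a fraction $\mu$ of the best margin can be achieved with at most $\lceil\frac{E}{2(1-\mu)}\rceil$ support vectors for one class, and at most $\lceil\frac{E_{P_1,P_2}}{2(1-\mu)}\rceil+1$ for two classes. Both numbers are necessary for some inputs.*

*Proof.* Put $\epsilon:=1-\mu$. An ε-approximation satisfies $p|_x\ge\mu\|x\|\ge\mu\rho$, so Theorems 5 and 6 give the upper bounds. The last statement of Theorem 2 gives the lower bounds, with $P_2=\{0\}$ in the case of two classes. □

## APPENDIX

## A. RELATION TO THE AWAY STEPS ALGORITHM

With a size budget $k$, the away steps algorithm starts from one point and repeats the following round until $S$ is an ε-coreset. Add a point $p$ attaining the gap of $x_S$, and call the enlarged set $T$. If $|T|>k$, delete a point $q$ of least weight in $x_T$. The proof below is Clarkson's comparison of gain and loss [3], carried out in Euclidean terms.

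**Theorem 8.** *If $k\ge E/\epsilon$, or if $k\ge(\sqrt{E^*/\epsilon}+\sqrt2)^2=(1+o(1))E^*/\epsilon$, the away steps algorithm terminates with an ε-coreset of size at most $k$.*

*Proof.* Let $x:=x_S$ and $y:=x_T$. It suffices to show that a round with $g:=g(x)>\epsilon\rho^2$ decreases $\|x_S\|$. Since $g>0$, we have $\|y\|<\|x\|$. So we may assume that a point $q$ is deleted and that its weight $\beta\le1/(k+1)$ is positive.

All weights of $y$ are then positive, so (1) holds with equality on $T$. Thus $y$ is the orthogonal projection of the origin onto the affine hull of $T$, and

$$g=\langle x-y,\,x-p\rangle\le\|x-y\|\,\|x-p\| .$$

The point $u:=y+\frac{\beta}{1-\beta}(y-q)$ lies in $conv(T\setminus\{q\})$. If the round makes no progress, then $\|x\|\le\|u\|$, and Pythagoras gives $\|x-y\|\le\|u-y\|\le\|y-q\|/k$. Therefore

$$kg\le\|x-p\|\,\|y-q\| .$$

The right side is at most $D^2$. It is also at most $(R+\sqrt{2g})^2$, because for $w\in\{x,y\}$, by (1),

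$$\|w-c\|^2\le\|w\|^2-\rho^2\le\|x\|^2-\rho^2\le2\langle x,\,x-c\rangle\le2g .$$

Dividing by $g>\epsilon\rho^2$ contradicts the choice of $k$. □
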